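\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vpi}{{\bm{\pi}}}

\begin{document}

\title{A Short Proof of the Divisibility Criterion\\ for the Real Part of Butterfly Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several real fast transforms are obtained by taking the real part of a product of complex Kronecker-sparse factors.
Chaumette, Gribonval and Riccietti rewrite this real part as a product of real matrices, which they permute with specific perfect shuffles.
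They show that the permuted matrices have prescribed Kronecker-sparse patterns, for all values of the complex factors, exactly when the dimensions match and two divisibility conditions hold.
This letter gives a short proof of the full equivalence, using only Euclidean division.
The conditions are sufficient because the shuffles then preserve a quotient and a remainder, and their necessity can be read on a single entry of a factor.
For the same real matrices and target patterns, we also determine when some choice of permutations, independent of the entries, succeeds.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} factorizations underlie many fast algorithms of signal processing, starting with the Fast Fourier Transform (FFT) \cite{cooley}.
Their structured variants include the square dyadic butterfly \cite{dao2019}, kaleidoscope \cite{dao2020} and monarch \cite{dao2022} matrices used in machine learning, all of which are products of {\em Kronecker-sparse factors} \cite{le}.
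The factors may be complex even when the transform is real: the Discrete Cosine Transform (DCT), for instance, can be computed as the real part of a rescaled FFT \cite{makhoul}.

Replacing a complex matrix by a real one of twice the size, and interleaving the real and imaginary coordinates to retain its structure, is a classical technique for linear systems \cite{day} and for the vectorization of the FFT \cite{franchetti}.
Motivated by the low-precision real formats of GPUs, Chaumette, Gribonval and Riccietti \cite{cgr} recently developed such a construction for Kronecker-sparse factors.
Their main result \cite[Proposition~1]{cgr} characterizes the sequences of sparsity patterns for which their choice of permutations always yields the targeted real factors.
Its proof, the only one we are aware of, first expresses the problem as equalities between Kronecker products, and reduces these with two lemmas.
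Sufficiency then follows from the commutation and mixed-product identities, and necessity from a classification of the rows of two auxiliary matrices.

This letter proves the same result by following one entry through the construction.
A two-line computation on indices gives sufficiency, and the lower right corner of the first diagonal block gives both necessary divisibility conditions.
The matrix equalities, the Kronecker identities and the classification of rows are no longer needed.
As a complement, which the main proof does not use, we treat arbitrary entry-independent permutations in the same construction, a question left aside in \cite{cgr}.

\section{Notations and background}

Rows and columns are numbered {\em from zero}.
We write $\llbracket p,q\rrbracket := \{p,\ldots,q\}$, $\jmath$ for the imaginary unit, $\mI_n$ for the identity matrix and $\mathbf{1}_{b\times c}$ for the all-ones matrix.
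The notation $d \mid m \mid k$ means that $d$ divides $m$ and $m$ divides $k$.

\begin{definition}[Kronecker-sparse factors {\cite[Definition~4.1]{le}}]
A {\em pattern} is a tuple $\vpi=(a,b,c,d)$ of positive integers.
The set $\cK_\vpi$ of {\em Kronecker-sparse factors} with this pattern consists of the real or complex $abd\times acd$ matrices that vanish wherever $\mS_\vpi := \mI_a\otimes\mathbf{1}_{b\times c}\otimes\mI_d$ does.
\end{definition}

The matrix $\mS_\vpi$ has $a$ diagonal blocks of {\em height} $h:=bd$ and {\em width} $w:=cd$, each tiled with $\mI_d$.
In other words,
\begin{equation}\label{eq:support}
\mS_\vpi[x,y]=1 \iff
\left\lfloor \frac{x}{h}\right\rfloor=\left\lfloor \frac{y}{w}\right\rfloor
\ \text{and}\ x\equiv y \bmod d\,.
\end{equation}
Describing supports by quotients and remainders is standard, see, e.g., \cite{dao2022} for monarch matrices.

An {\em architecture} is a sequence of patterns $\vpi_\ell=(a_\ell,b_\ell,c_\ell,d_\ell)$, $\ell\in\llbracket 1,L\rrbracket$, for which we set $h_\ell:=b_\ell d_\ell$ and $w_\ell:=c_\ell d_\ell$.
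A product $\mK_1\cdots\mK_L$ with $\mK_\ell\in\cK_{\vpi_\ell}$ is a {\em butterfly factorization} with this architecture.

\begin{example}\label{ex:dft}
For $n=2^L$, the Fourier matrix $\mathbf{F}:=(e^{-2\pi\jmath xy/n})_{0\le x,y<n}$ equals $\mathbf{B}\bm{\Pi}$, where $\bm{\Pi}$ is the bit-reversal permutation and $\mathbf{B}$ has a butterfly factorization with the {\em square dyadic} architecture $\vpi_\ell=(2^{\ell-1},2,2,2^{L-\ell})$ \cite{cooley,dao2019}.
\end{example}

\section{Main result}

We first recall the construction of \cite{cgr}, then we locate the entries of the resulting factors and prove the criterion.
We assume $L\ge2$, since taking the real part of a single factor does not enlarge its support.

\subsection{Pre-factorization of the real part}

Given $\mK_\ell\in\cK_{\vpi_\ell}$, $\ell\in\llbracket 1,L\rrbracket$, define the real matrices
\begin{equation}\label{eq:bar}
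\begin{gathered}
\overline{\mK}_1:=\begin{pmatrix}\Re\mK_1&\Im\mK_1\end{pmatrix},\qquad
\overline{\mK}_L:=\begin{pmatrix}\Re\mK_L\\-\Im\mK_L\end{pmatrix},\\
\overline{\mK}_\ell:=\begin{pmatrix}\Re\mK_\ell&\Im\mK_\ell\\-\Im\mK_\ell&\Re\mK_\ell\end{pmatrix},\quad 1<\ell<L\,.
\end{gathered}
\end{equation}
By the rule for complex multiplication, the product of $(\Re\mathbf{M}\ \ \Im\mathbf{M})$ with $\overline{\mK}_\ell$ is $(\Re(\mathbf{M}\mK_\ell)\ \ \Im(\mathbf{M}\mK_\ell))$ if $1<\ell<L$, and $\Re(\mathbf{M}\mK_L)$ if $\ell=L$.
Hence $\Re\mA=\overline{\mK}_1\cdots\overline{\mK}_L$ whenever $\mA=\mK_1\cdots\mK_L$.

\subsection{Permutations and target patterns}

This product is unchanged if each $\overline{\mK}_\ell$ is replaced by
\begin{equation}\label{eq:tilde}
\widetilde{\mK}_\ell:=\mP_\ell\overline{\mK}_\ell\mP_{\ell+1}^\top\,,
\end{equation}
where $\mP_2,\ldots,\mP_L$ are permutation matrices and $\mP_1$, $\mP_{L+1}$ are identities.
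The goal is to obtain $\widetilde{\mK}_\ell\in\cK_{\vpi'_\ell}$, where $\vpi'_\ell$ doubles the height $h_\ell$ if $\ell>1$ and the width $w_\ell$ if $\ell<L$:
\begin{equation}\label{eq:target}
\vpi'_\ell:=\begin{cases}
(a_1,b_1,2c_1,d_1)&\text{if }\ell=1,\\
(a_\ell,2b_\ell,2c_\ell,d_\ell)&\text{if }1<\ell<L,\\
(a_L,2b_L,c_L,d_L)&\text{if }\ell=L.
\end{cases}
\end{equation}
The permutations chosen in \cite{cgr} are
\begin{equation}\label{eq:choice}
\mP_\ell:=\mC_{a_\ell,2}\otimes\mI_{h_\ell},\quad \ell\in\llbracket 2,L\rrbracket\,,
\end{equation}
where the {\em commutation matrix}, or {\em perfect shuffle}, $\mC_{a,2}$ \cite{magnus} moves position $\varepsilon a+q$ to position $2q+\varepsilon$, for $0\le q<a$ and $\varepsilon\in\{0,1\}$.

\subsection{Following one entry through the permutations}

The matrix $\mC_{a,2}\otimes\mI_m$ performs the same shuffle on blocks of $m$ consecutive positions.
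Thus, for $z=qm+r$ with $0\le q<a$ and $0\le r<m$, it moves the positions $z$ and $am+z$ to
\begin{equation}\label{eq:copies}
2qm+r\quad\text{and}\quad(2q+1)m+r\,,
\end{equation}
respectively.
We call these two integers the {\em $m$-copies} of $z$.

\begin{lemma}\label{lem:copies}
If $d\mid m\mid k$, then each $m$-copy $z'$ of $z$ satisfies $z'\equiv z\bmod d$ and $\lfloor z'/(2k)\rfloor=\lfloor z/k\rfloor$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:copies}, $m$ divides $z'-z$, and $\lfloor z'/(2m)\rfloor=\lfloor z/m\rfloor$.
Divide this equality by the integer $k/m$ and round down.
\end{IEEEproof}

\begin{proposition}[{\cite[Proposition~1]{cgr}}]\label{prop:main}
For any architecture $(\vpi_1,\ldots,\vpi_L)$, the two statements below are equivalent.
\begin{itemize}
\item[(i)] Each $\ell\in\llbracket 1,L-1\rrbracket$ satisfies
\begin{itemize}
\item[C1.] $a_\ell c_\ell d_\ell=a_{\ell+1}b_{\ell+1}d_{\ell+1}$;
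\item[C2.] $d_\ell\mid b_{\ell+1}d_{\ell+1}$;
\item[C3.] $a_\ell\mid a_{\ell+1}$.
\end{itemize}
\item[(ii)] With the permutations \eqref{eq:choice}, for all $\ell\in\llbracket 1,L\rrbracket$ and all $\mK_\ell\in\cK_{\vpi_\ell}$, the product \eqref{eq:tilde} is defined and $\widetilde{\mK}_\ell\in\cK_{\vpi'_\ell}$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
The products \eqref{eq:tilde} are defined exactly when C1 holds for all $\ell<L$, so we assume it.
Then $a_{\ell+1}/a_\ell=w_\ell/h_{\ell+1}$, and C2 and C3 together read
\begin{equation}\label{eq:chain}
d_\ell\mid h_{\ell+1}\mid w_\ell\,.
\end{equation}

{\em Sufficiency.}
A nonzero entry $(x',y')$ of $\widetilde{\mK}_\ell$ comes from a nonzero entry $(x,y)$ of $\mK_\ell$.
Here $x'$ is an $h_\ell$-copy of $x$ (or $x'=x$ if $\ell=1$), and $y'$ is an $h_{\ell+1}$-copy of $y$ (or $y'=y$ if $\ell=L$).
Apply Lemma~\ref{lem:copies} to the row with $d_\ell\mid h_\ell\mid h_\ell$ if $\ell>1$, and to the column with \eqref{eq:chain} if $\ell<L$.
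It shows that the quotients and residues in \eqref{eq:support} are the same for $(x',y')$ and $\vpi'_\ell$ as for $(x,y)$ and $\vpi_\ell$.
Hence $\widetilde{\mK}_\ell\in\cK_{\vpi'_\ell}$.

{\em Necessity.}
Fix $\ell<L$, set $m:=h_{\ell+1}$, and write $w_\ell-1=qm+r$ with $0\le r<m$.
Take $\mK_\ell$ with the single nonzero entry $1+\jmath$ at $(h_\ell-1,w_\ell-1)$, as \eqref{eq:support} allows.
Since $\mP_\ell$ does not move row $h_\ell-1$, this row of $\widetilde{\mK}_\ell$ has a $1$ in both columns \eqref{eq:copies}.
By \eqref{eq:support} for $\vpi'_\ell$, these two column indices are congruent modulo $d_\ell$ and at most $2w_\ell-1$.
They differ by $m$, so $d_\ell\mid m$.
The larger one is
\begin{equation*}
(2q+1)m+r=(2w_\ell-1)+(m-1-r)\,,
\end{equation*}
so $r=m-1$ and $w_\ell=(q+1)m$.
This proves \eqref{eq:chain}.
\end{IEEEproof}

The necessity proof of \cite{cgr} also ends by evaluating the shuffle at chosen indices, and it also obtains C2 from the gap between two copies.
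For C3, it examines the first column of the second block, with the help of C2.
Using the last column of the first block instead puts both conditions on one entry, and makes C3 a single inequality.

\subsection{Consequences}

We first recover the applications given in \cite{cgr}.
An architecture is {\em chainable} \cite[Definitions~4.7 and~4.12]{le} when C1, C2, C3 and $d_{\ell+1}\mid d_\ell$ hold for all $\ell<L$.

\begin{corollary}[\cite{cgr}]\label{cor:chain}
Let $\mA$ have a butterfly factorization with a chainable architecture, and let $\zeta\in\mathbb{C}$.
Then $\Re(\zeta\mA)$, and in particular $\Re\mA$ and $\Im\mA=\Re(-\jmath\mA)$, has a real butterfly factorization with the architecture \eqref{eq:target}, which is chainable.
\end{corollary}

\begin{IEEEproof}
Absorb $\zeta$ into $\mK_1$ and apply Proposition~\ref{prop:main}.
Doubling $w_\ell$ and $h_{\ell+1}$ preserves the four conditions.
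\end{IEEEproof}

The square dyadic architecture of Example~\ref{ex:dft} is chainable.
In dimension $n=2^L$, the Discrete Hartley Transform is $\Re((1+\jmath)\mathbf{B})\bm{\Pi}$.
The unnormalized DCT-II is $\Re(\mathbf{D}\mathbf{B})$ up to a column permutation \cite{makhoul}, where $\mathbf{D}:=\operatorname{diag}(e^{-\jmath\pi x/(2n)})_{0\le x<n}$ can be absorbed into the first factor.
Reversing its rows and negating its odd columns gives the Discrete Sine Transform of type II.
By Corollary~\ref{cor:chain}, these three transforms have real butterfly factorizations, up to permutations and signs.

Lemma~\ref{lem:copies} also applies to shuffles with other block lengths.
This leads to a criterion for arbitrary permutations.

\begin{proposition}\label{prop:any}
Consider an architecture satisfying C1 for all $\ell<L$.
There exist permutation matrices $\mP_2,\ldots,\mP_L$ such that $\widetilde{\mK}_\ell\in\cK_{\vpi'_\ell}$ for all $\ell$ and all $\mK_\ell\in\cK_{\vpi_\ell}$ if, and only if,
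\begin{equation}\label{eq:any}
d_\ell\mid h_{\ell+1}\quad\text{and}\quad d_{\ell+1}\mid w_\ell,\qquad\ell\in\llbracket 1,L-1\rrbracket\,.
\end{equation}
\end{proposition}

\begin{IEEEproof}
For each $\ell<L$, set $n:=a_\ell w_\ell=a_{\ell+1}h_{\ell+1}$ and $m:=\operatorname{lcm}(d_\ell,d_{\ell+1})$.
Condition \eqref{eq:any} says that $m$ divides both $w_\ell$ and $h_{\ell+1}$.

{\em Sufficiency.}
Choose $\mP_{\ell+1}:=\mC_{n/m,2}\otimes\mI_m$.
Lemma~\ref{lem:copies} applies to the columns of $\mK_\ell$ with $d_\ell\mid m\mid w_\ell$, and to the rows of $\mK_{\ell+1}$ with $d_{\ell+1}\mid m\mid h_{\ell+1}$.
As before, all quotients and residues in \eqref{eq:support} are preserved.

{\em Necessity.}
Split $\llbracket 0,2n-1\rrbracket$ into $n$ pairs, namely the images under $\mP_{\ell+1}$ of $\{z,n+z\}$, $0\le z<n$.
Take $\mK_i:=(1+\jmath)\mS_{\vpi_i}$ for all $i$.
Paired columns of $\widetilde{\mK}_\ell$ then have the same nonempty support, and so do paired rows of $\widetilde{\mK}_{\ell+1}$.
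By \eqref{eq:support}, paired indices are congruent modulo $m$, and they have the same quotient by $2w_\ell$ and the same quotient by $2h_{\ell+1}$.

Cut $\llbracket 0,2n-1\rrbracket$ into intervals, starting a new one at each multiple of $2w_\ell$ or of $2h_{\ell+1}$.
Within one interval, each residue class modulo $m$ is a union of pairs, so its size is even.
These $m$ sizes differ by at most one, so they are equal.
Every interval therefore has length divisible by $2m$.
Since $2w_\ell$ and $2h_{\ell+1}$ are sums of such lengths, $m$ divides $w_\ell$ and $h_{\ell+1}$.
\end{IEEEproof}

Condition \eqref{eq:any} is strictly weaker than \eqref{eq:chain}.
For example, a square dyadic architecture of depth at least two followed by its mirror image, as in kaleidoscope matrices \cite{dao2020}, \cite[Table~1]{le}, violates C3.
It satisfies \eqref{eq:any}, because $b_\ell=c_\ell=2$ and $d_{\ell+1}/d_\ell\in\{1/2,1,2\}$.

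\section{Conclusion}

We proved the criterion of Chaumette, Gribonval and Riccietti from the position of the two copies of an index after a shuffle.
Under the divisibility conditions, both copies keep the block number and the residue of the original index, and when a condition fails, one corner entry detects it.
The same viewpoint gives the criterion for arbitrary entry-independent permutations.
As in \cite{cgr}, necessity refers to the construction \eqref{eq:bar}--\eqref{eq:tilde} with the patterns \eqref{eq:target}, and does not exclude real factorizations of another form.

\end{document}
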